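# Converse theorems for a trimmed and weighted estimator of the extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2015) estimates the extreme value index in several models by applying one functional to an estimated survival function. This functional is a trimmed moment estimator with a weight $\varphi$. We ask whether it can converge for a distribution that belongs to no domain of attraction. Suppose that $u\varphi(u)$ is non-decreasing. Then, at every trimming level, convergence to $\gamma<0$ forces the distribution into the domain of attraction of index $\gamma$, with an error bound. The same implication holds for $\gamma>0$ if the quantile function is continuous. It fails at $\gamma=0$ for every weight, and at each $\gamma\ne0$ for some weight and trimming level. For arbitrary weights, a non-zero limit still gives a one-sided bound on the power order of the tail. We deduce necessary and sufficient conditions for consistency in conditional and heteroscedastic models.

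**Keywords.** Extreme value index, moment estimator, trimming, domain of attraction, Mercerian theorem.

**AMS Subject Classifications.** 62G32; 60G70; 26A12; 40E05.

## 1 Introduction

Let $S(\cdot)$ be the survival function of a positive random variable, with right endpoint $z^*$ and inverse $S^\leftarrow(u)=\inf\{z: S(z)\le u\}$. Tail inference usually starts from the assumption that $S(\cdot)$ lies in the maximum domain of attraction of some index $\gamma\in\mathbb R$. This means that, for a positive function $a(\cdot)$ and all $u\in(0,1]$,

$$\lim_{\alpha\to0}\frac{S^\leftarrow(u\alpha)-S^\leftarrow(\alpha)}{a(1/\alpha)}=L_\gamma(1/u),\qquad L_x(v)=\int_1^v r^{x-1}dr. \tag{1}$$

We then write $S\in\mathcal{ERV}(\gamma)$. Under (1), an estimator of $\gamma$ stabilizes as the threshold increases. In practice this implication is often read backwards, and a stable plot is taken as evidence for (1). That reading requires a converse theorem.

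**Classical converse results** Mason [12] proved that consistency of the Hill estimator characterizes regular variation. Ghosh and Resnick [9] obtained converses for the mean excess plot. The moment estimator of Dekkers *et al.* [6] is related to characterizations of domains of attraction by the first two moments of the excess, see de Haan [10] and Balkema and de Haan [2]. All these quantities are integrals over the whole tail, so differentiation with respect to the threshold leads to ordinary differential equations. For more general linear transforms, one has the Mercerian theorems of [4, Chapter 5].

**Trimmed and weighted moments** Gardes [8] introduced a functional $\mathcal T$ which turns estimators of $S(\cdot)$ into estimators of $\gamma$ for conditional, non identically distributed and heteroscedastic extremes. It uses only the quantiles with levels in a window $[\eta\alpha,\alpha]$, where $\eta>0$, and weights them by a function $\varphi(\cdot)$. The above methods do not apply to it. The functional is nonlinear, and its derivative with respect to $\alpha$ involves the far end of the window. A constant plot is thus described by a functional differential equation, which may have periodic solutions.

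**Purpose of the paper** We ask whether convergence of $\mathcal T$ to $\gamma$ implies $S\in\mathcal{ERV}(\gamma)$. We know of no earlier answer for any $\eta>0$, even with a constant weight. When $u\varphi(u)$ is non-decreasing and $S^\leftarrow(\cdot)$ is continuous, the answer is complete: whatever the trimming level, the implication holds if and only if $\gamma\ne0$. We also show that the condition on the weight cannot be dropped, and we give a weaker converse that holds without it. The main tool is an identity for the covariance of two functions over a sliding window.

The converse theorems are stated in Section 2 and applied to estimators in Section 3. Counterexamples are given in Section 4 and open cases in Section 5. The proofs are gathered in Section 6.

## 2 Converse theorems

### 2.1 The functional $\mathcal T$

Let $\eta\in(0,1)$. A *weight* is a bounded measurable function $\varphi(\cdot)$, positive on $(\eta,1)$. Without loss of generality, $\int_\eta^1\varphi(u)du=1$. For $\delta=1,2$, put

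$$\mathcal T^{(\delta)}(S^\leftarrow|\alpha)=\int_\eta^1\varphi(u)\Big(\ln\frac{S^\leftarrow(u\alpha)}{S^\leftarrow(\alpha)}\Big)^\delta du\Big/\Big(\int_\eta^1\varphi(u)\ln(1/u)\,du\Big)^\delta,$$

and let

$$\mathcal R=\frac{[\mathcal T^{(1)}]^2}{\mathcal T^{(2)}},\qquad \Psi(x)=\Big(\int_\eta^1\varphi(u)L_x(1/u)du\Big)^2\Big/\int_\eta^1\varphi(u)L_x^2(1/u)du.$$

The function $\Psi(\cdot)$ is decreasing, and the functional of [8] is

$$\mathcal T(S^\leftarrow|\alpha)=\mathcal T^{(1)}(S^\leftarrow|\alpha)+\Psi^{-1}\big(\max\{\mathcal R(S^\leftarrow|\alpha),\Psi(0)\}\big).$$

Under (1), with $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$,

$$\frac{a(1/\alpha)}{S^\leftarrow(\alpha)}\to\gamma_+\quad\text{and}\quad\frac{S^\leftarrow(\alpha)}{a(1/\alpha)}\ln\frac{S^\leftarrow(u\alpha)}{S^\leftarrow(\alpha)}\to L_{\gamma_-}(1/u) \tag{2}$$

locally uniformly in $u>0$, see [8, Section 2.1]. Hence $\mathcal T^{(1)}\to\gamma_+$, $\mathcal R\to\Psi(\gamma_-)$ and

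$$\lim_{\alpha\to0}\mathcal T(S^\leftarrow|\alpha)=\gamma. \tag{3}$$

Statement (3) is understood to include that $\mathcal T(S^\leftarrow|\alpha)$ is well defined for small $\alpha$. The pair $(\eta,\varphi)$ is fixed.

### 2.2 Characterization of the domains of attraction

Our condition on the weight is the following.

**(H.1)** The function $u\mapsto u\varphi(u)$ is non-decreasing on $(\eta,1)$.

It covers the constant weight, all non-decreasing weights and the powers $u^\theta$ with $\theta\ge-1$. For positive limits we also need one of the next two conditions.

**(H.2)** $S^\leftarrow(\alpha-)/S^\leftarrow(\alpha)\to1$ as $\alpha\to0$.

**(H.3)** The function $h\mapsto(\gamma+h)^2\,(1/\Psi(-h)-1)$ is quasi-convex on $[0,\infty)$.

Condition **(H.2)** is necessary for (1), and it holds as soon as the support is an interval. Condition **(H.3)** does not involve $S(\cdot)$.

**Theorem 1.** *Assume **(H.1)**.*

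*(i) If $\gamma<0$, then (3) holds if and only if $S\in\mathcal{ERV}(\gamma)$.*

*(ii) If $\gamma>0$, the same equivalence holds under either **(H.2)** or **(H.3)**.*

*(iii) $S\in\mathcal{ERV}(0)$ if and only if $\mathcal T^{(1)}(S^\leftarrow|\alpha)\to0$ and $\mathcal R(S^\leftarrow|\alpha)\to\Psi(0)$.*

**Proposition 1.** *For the constant weight, **(H.3)** holds for all $\eta\in(0,1)$ and $\gamma\in(0,1]$.*

For the constant weight and a non-zero limit $\gamma\le1$, the converse thus needs no assumption on $S(\cdot)$. For negative limits it also comes with a rate.

**Theorem 2.** *Assume **(H.1)** and (3) with $\gamma<0$. There is a positive function $a(\cdot)$ such that, for every $\kappa\in(0,1)$, as $\alpha\to0$,*

$$\sup_{u\in[\kappa,1]}\Big|\frac{S^\leftarrow(u\alpha)-S^\leftarrow(\alpha)}{a(1/\alpha)}-L_\gamma(1/u)\Big|=\mathcal O\Big(\sup_{\alpha'\le\alpha}|\mathcal T(S^\leftarrow|\alpha')-\gamma|+z^*-S^\leftarrow(\alpha)\Big).$$

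In [8], the bias of $\mathcal T$ is controlled by assuming that two quantities are small. One is the error in (1). The other is $a(1/\alpha)/S^\leftarrow(\alpha)$, which has the order of $z^*-S^\leftarrow(\alpha)$. Theorem 2 shows that, up to the second quantity, the bias in turn controls the first.

### 2.3 Arbitrary weights

Without **(H.1)**, a non-zero limit still has the correct sign, and it can only understate the absolute value of the power order of the tail. A set $E\subset(0,1)$ has *logarithmic density one* if $\int_{E\cap(\alpha,1)}du/u\sim\ln(1/\alpha)$ as $\alpha\to0$.

**Theorem 3.** *Let $\varphi(\cdot)$ be any weight and assume (3) with $\gamma\neq0$. Then $z^*<\infty$ if and only if $\gamma<0$. Put*

$$\Lambda(\alpha)=\frac{\ln S^\leftarrow(\alpha)}{\ln(1/\alpha)}\ \text{ if }\gamma>0,\qquad \Lambda(\alpha)=\frac{\ln(z^*-S^\leftarrow(\alpha))}{\ln(1/\alpha)}\ \text{ if }\gamma<0.$$

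*Then $\liminf_{\alpha\to0}\Lambda(\alpha)/\gamma\ge1$. If moreover $\Lambda(\alpha)\to\gamma$, then (1) holds for $u\in(\eta,1]$ as $\alpha\to0$ in a set of logarithmic density one.*

## 3 Applications

We now pass from the functional to the estimator, in the following framework.

**(F)** The function $S(\cdot)$ is continuous. The estimator $\hat S_n(\cdot)$ is non-increasing, right-continuous and $[0,1]$-valued, and $\hat S_n(z)\to S(z)$ in probability for every $z$.

By monotonicity the convergence is uniform. We can therefore fix a positive sequence $\beta_n\to0$ such that $\sup_z|\hat S_n(z)-S(z)|=o_{\mathbb P}(\beta_n)$. The next result is an analogue of Mason's theorem.

**Corollary 1.** *Assume **(F)** and **(H.1)**, and let $\gamma\ne0$. If $\gamma>0$, assume also **(H.2)** or **(H.3)**. Then $S\in\mathcal{ERV}(\gamma)$ if and only if $\mathcal T(\hat S_n^\leftarrow|\alpha_n)\to\gamma$ in probability for every sequence $\alpha_n\to0$ with $\alpha_n\ge\beta_n$.*

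In the three models of [8], $\hat S_n(z)=\sum_iw_{n,i}\mathbb I_{\{Y_i>z\}}$, with non-negative weights summing to one. Given the design, its variance is at most $\max_iw_{n,i}$, so **(F)** follows in each case below from Chebyshev's inequality. All survival functions are taken continuous in $z$ and in the covariate. Kernels are bounded densities with compact support, and bandwidth matrices satisfy $H_n\to0$ and $n|H_n|\to\infty$.

**Conditional extremes** If the covariate density is continuous and positive at $x_0$, the Nadaraya-Watson estimator satisfies **(F)** with limit $S(\cdot|x_0)$.

**Non identically distributed extremes** Suppose that the cells of the design have volumes $\mathcal O(1/n)$ and diameters tending uniformly to zero. At an interior point $x_0$, the Gasser-Müller estimator satisfies **(F)** with limit $S_{x_0}(\cdot)$.

**Heteroscedastic extremes** If the mesh of the design in $[b_1,b_2]$ tends to zero, the estimator weighted by the spacings satisfies **(F)** with limit $\bar S=(b_2-b_1)^{-1}\int_{b_1}^{b_2}S_x\,dx$. In the proportional tails model of [7] and [8], $\bar S(\cdot)$ is tail equivalent to the baseline survival function. They then belong to the same domains of attraction [13, Section 1.5].

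In each model, under the assumptions of Corollary 1 on the limit, the domain of attraction condition is necessary as well as sufficient for consistency.

## 4 Counterexamples

**Theorem 4.** *In each of the following cases there is a survival function that satisfies (3), has a continuous and strictly decreasing inverse, and belongs to no domain of attraction:*

*(i) for $\gamma=0$, with any $\eta\in(0,1)$ and any weight;*

*(ii) for any given $\gamma\ne0$, with a suitable $\eta\in(0,1)$ and a suitable continuous weight.*

The two failures have different causes. The first is due to the maximum in the definition of $\mathcal T$. Under **(H.1)**, Theorem 1(iii) removes it by monitoring $\mathcal R$ as well. The second is a resonance between the weight and a log-periodic oscillation of the quantile function. For $\gamma>0$, our example even has $\mathcal T(S^\leftarrow|\alpha)=\gamma$ for every $\alpha\in(0,1)$.

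## 5 Conclusion

Under **(H.1)** and **(H.2)**, a non-zero limit of $\mathcal T$ certifies the extreme value condition, however narrow the window. Two cases remain open. The weight $\ln(1/u)$, preferred in the simulations of [8], does not satisfy **(H.1)**, and we have only Theorems 3 and 4(i) for it. We also do not know whether Theorem 1(ii) holds when both **(H.2)** and **(H.3)** fail.

## 6 Proofs

### 6.1 Preliminary results

Put $\tau=\ln(1/\eta)$, and let $\xi$ have density $p(t)=e^{-t}\varphi(e^{-t})$ on $[0,\tau]$. Write $\mu=\mathbb E\xi$, $\|f\|^2=\mathbb Ef(\xi)^2$ and $\ell_x(t)=\int_0^te^{xr}dr$. For a non-decreasing, left-continuous function $V$, define

$$\Delta^V_s(t)=V(s+t)-V(s),\qquad M_V(s)=\mathbb E\Delta_s^V(\xi),\qquad\sigma_V^2(s)=\operatorname{Var}\Delta^V_s(\xi).$$

Where $\sigma_V(s)>0$, let

$$k_V(s)=\frac{M_V(s)}{\sigma_V(s)},\qquad Q_s^V(t)=\frac{\Delta_s^V(t)-M_V(s)}{\sigma_V(s)}.$$

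The index $V$ is dropped from $\Delta$, $M$, $\sigma$ and $Q$ when there is no ambiguity. The functions $V+M$ and $\sigma$ are continuous, so $M$ can only jump downwards.

For $V=\ell_x$ one has $\Delta_s=e^{xs}\ell_x$. Then $k_V(s)$ and $Q_s$ do not depend on $s$, and we denote them by $k(x)$ and $q_x$. Note that $\Psi=k^2/(1+k^2)$ and $q_x(0)=-k(x)$. For

$$V(s)=\ln S^\leftarrow(e^{-s}) \tag{4}$$

and $\alpha=e^{-s}$, the functional is well defined exactly when $\sigma(s)>0$, and then

$$\mathcal T^{(1)}=\frac{M}{\mu},\qquad\mathcal R=\frac{k_V^2}{1+k_V^2},\qquad\mathcal T=\frac M\mu+k^{-1}\big(\max\{k_V,k(0)\}\big). \tag{5}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

The first lemma uses the classical single crossing argument for the star order [3]. It extends the monotonicity statement of [8, Lemma 1].

**Lemma 1.** *Let $f,g$ be continuous and increasing on $[0,\tau]$, with $f(0)=g(0)=0$ and $f/g$ non-decreasing. Then the coefficient of variation of $f(\xi)$ is at least that of $g(\xi)$, strictly so unless $f/g$ is constant. The function $k$ is positive, analytic and strictly decreasing on $\mathbb R$, with $k(-\infty)=\infty$ and $k'(0)<0$.*

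**Proof** – Rescale so that $\mathbb Ef(\xi)=\mathbb Eg(\xi)$. Then $f-g$ passes from non-positive to non-negative values at some $t_0$, and

$$\|f\|^2-\|g\|^2=\mathbb E\big[(f-g)(\xi)\,\{(f+g)(\xi)-(f+g)(t_0)\}\big]\ge0,$$

with equality only if $f=g$.

For absolutely continuous functions, $f/g$ is non-decreasing whenever $f'/g'$ is. This applies to $\ell_y/\ell_x$ with $y>x$, so $k$ is strictly decreasing. Positivity and analyticity are clear. As $x\to-\infty$, $|x|\ell_x(\xi)\to1$ boundedly, whence $k(x)\to\infty$. Finally, $(\ln\Psi)'(0)=\mathbb E\xi^2/\mathbb E\xi-\mathbb E\xi^3/\mathbb E\xi^2<0$ by the Cauchy-Schwarz inequality. ∎

The next lemma turns a lower bound on $k_V$ into a linear differential inequality. It holds for every weight.

**Lemma 2.** *For each $x\in\mathbb R$ there is a locally Lipschitz function $J_x$ such that*

$$c\,\{V(s+2\tau/3)-V(s+\tau/3)\}\le J_x(s)\le CM(s) \tag{6}$$

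*and, almost everywhere on $\{\sigma>0\}$,*

$$J_x'=xJ_x-\sigma\Big(k_V-k(x)+\frac{k(x)}2\|Q_s-q_x\|^2\Big). \tag{7}$$

*If $\sigma>0$ and $k_V\ge k(x)$ on $[s,\infty)$, then*

$$\max\{M(y),\sigma(y)\}\le V(y+\tau)-V(y)\le Ce^{x(y-s)}M(s),\qquad y\ge s. \tag{8}$$

*The constants do not depend on $V$ and are locally uniform in $x$.*

**Proof** – Let $h(t)=\int_t^\tau(k(x)q_x(r)-1)p(r)dr$. Then $h(0)=-1$, $h(\tau)=0$ and

$$\int_0^\tau e^{xt}h(t)dt=\mathbb E[\ell_x(\xi)(k(x)q_x(\xi)-1)]=0.$$

Since $q_x$ is increasing, $h$ first increases and then decreases. It therefore changes sign exactly once, from negative to positive. Consequently

$$w(t)=e^{-xt}\int_t^\tau e^{xr}h(r)dr$$

vanishes at $0$ and $\tau$ and is positive in between. Extended by zero, it is Lipschitz. Set $J_x(s)=\int w(y-s)\,dV(y)$.

The lower bound in (6) follows from the positivity of $w$. The upper bound follows from $w(t)\le C\,\mathbb P(\xi>t)$ and $M(s)=\int_{[s,s+\tau)}\mathbb P(\xi>y-s)dV(y)$. As $w'=-xw-h$ on $(0,\tau)$, Fubini's theorem gives almost everywhere

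$$J_x'(s)=xJ_x(s)+\mathbb E[\Delta_s(\xi)(k(x)q_x(\xi)-1)].$$

This is (7), because $\mathbb E[\Delta_s(\xi)q_x(\xi)]=\sigma(s)(1-\|Q_s-q_x\|^2/2)$.

Under the last assumption, (7) yields $J_x(y)\le e^{x(y-s)}J_x(s)$. By (6), this bounds the increments of $V$ over intervals of length $\tau/3$ to the right of $s+\tau/3$. Together with $\Delta_s(\tau/3)\le M(s)/\mathbb P(\xi\ge\tau/3)$, this proves (8). ∎

**Lemma 3.** *Let $\varphi(\cdot)$ be any weight, let $V$ be given by (4), and assume (3).*

*(i) If $\gamma<0$, then $V(\infty)-V(s)=\mathcal O(e^{xs})$ for all $x>\gamma$, and $k_V(s)\to k(\gamma)$. Moreover, $\sigma(y)\le C\sigma(s)$ for $y\ge s$ and $s$ large.*

*(ii) If $\gamma>0$, then $V(s+1)-V(s)$ is bounded for large $s$.*

**Proof** – (i) Let $x\in(\gamma,0)$. Since $M\ge0$, (5) shows that eventually $k_V\ge k(x)$. By (8), $V(\infty)-V(s)=\mathcal O(e^{xs})$ and $M\to0$. Then (5) gives $k_V\to k(\gamma)$. In particular $M\le C\sigma$ eventually, and (8) gives the last claim.

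(ii) For large $s$, the inequality $M(s)\ge\mu(\gamma+2)$ implies $k_V(s)\ge k(-1)$ by (5). By (6) and (7), $J_{-1}'\le0$ almost everywhere on the set where $J_{-1}$ exceeds a fixed constant. Thus $J_{-1}$ is bounded, and (6) concludes. ∎

Under **(H.1)** the density $p$ is non-increasing. There is then a finite positive measure $\nu$ on $(0,\tau]$ with $p(t)=\nu((t,\tau])$ almost everywhere. Let $p_0$ be its mass, and note that $\int t\,\nu(dt)=1$. The following identities are the key to Theorems 1 and 2.

**Lemma 4.** *Assume **(H.1)**, and let $\Gamma_{V,W}(s)=\operatorname{Cov}(V(s+\xi),W(s+\xi))$. The functions $V+M_V$ and $\Gamma_{V,W}$ are locally Lipschitz. Almost everywhere, $(V+M_V)'=\int\Delta_s^Vd\nu$ and*

$$\Gamma_{V,W}'=\int(\Delta_s^V-M_V)(\Delta_s^W-M_W)\,d\nu-p_0M_VM_W. \tag{9}$$

*Almost everywhere on $\{\sigma_V\sigma_W>0\}$,*

$$\big(\sigma_V\sigma_W\|Q_s^V-Q_s^W\|^2\big)'=\sigma_V\sigma_W\Big(\int(Q_s^V-Q_s^W)^2d\nu-p_0(k_V-k_W)^2\Big). \tag{10}$$

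*Almost everywhere on $\{M_V>0\}$,*

$$\frac{(\sigma_V^2)'}{M_V}-\frac2\mu\Gamma'_{V,\ell_0}=M_V\int\Big(\frac{\Delta_s^V(t)}{M_V}-\frac t\mu\Big)^2\nu(dt)=:D_V(s). \tag{11}$$

**Proof** – For a locally bounded $f$,

$$\mathbb Ef(s+\xi)=\int\nu(dt)\int_s^{s+t}f(y)dy.$$

This function of $s$ is locally Lipschitz, with derivative $\int(f(s+t)-f(s))\nu(dt)$ almost everywhere. Taking $f=V$, $W$ and $VW$ gives

$$\Gamma_{V,W}'=\int(\Delta_s^V\Delta_s^W-M_V\Delta_s^W-M_W\Delta_s^V)\,d\nu,$$

which is (9).

The right-hand side of (9) equals $\sigma_V\sigma_W(\int Q_s^VQ_s^Wd\nu-p_0k_Vk_W)$. With $W=V$, this gives $2\sigma_V'=\sigma_V(\int(Q_s^V)^2d\nu-p_0k_V^2)$. The function differentiated in (10) is $2(\sigma_V\sigma_W-\Gamma_{V,W})$, so (10) follows.

Finally, (9) with $V=W=\ell_0$ gives

$$\int(t/\mu-1)^2\nu(dt)=p_0. \tag{12}$$

To obtain (11), write $\Delta_s/M-t/\mu=(\Delta_s/M-1)-(t/\mu-1)$, expand the square, and use (9) and (12). ∎

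The next lemma converts an approximation in mean square into a uniform one. For a given $\gamma$, put

$$d(s)=\|Q_s-q_\gamma\|,\qquad b(s)=\sigma(s)/(\operatorname{Var}\ell_\gamma(\xi))^{1/2}.$$

**Lemma 5.** *Assume **(H.1)**. Suppose that $0<\sigma(y)\le C_0\sigma(s)$ and $d(y)+|k_V(y)-k(\gamma)|\le\varepsilon$ for all $y\in[s,s+K]$. Then*

$$\sup_{0\le t\le K}|\Delta_s(t)/b(s)-\ell_\gamma(t)|\le C\varepsilon,$$

*where $C$ depends only on $C_0$, $K$, $\gamma$ and $p$.*

**Proof** – Let $f_y(z)=V(y)+M(y)+\sigma(y)q_\gamma(z-y)$. These functions belong to the two-dimensional, translation invariant space spanned by $1$ and $\ell_\gamma$. As $p$ is bounded below on $(0,2\tau/3]$, the norm of $V-f_y$ in $L^2[y,y+2\tau/3]$ is at most $C\varepsilon\sigma(s)$. Moreover,

$$|V(y)-f_y(y)|=\sigma(y)|k_V(y)-k(\gamma)|\le C_0\varepsilon\sigma(s).$$

Let $y,y'\in[s,s+K]$ with $0\le y'-y\le\tau/3$. The $L^2$ norm of $f_y-f_{y'}$ on $[y',y'+\tau/3]$ is then at most $C\varepsilon\sigma(s)$. By equivalence of norms, the same bound holds uniformly on $[s,s+K]$.

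Chaining at most $\lceil3K/\tau\rceil$ such steps gives $|V(y)-f_s(y)|\le C\varepsilon\sigma(s)$ on $[s,s+K]$. It remains to note that $f_s(s+t)-f_s(s)=b(s)\ell_\gamma(t)$. ∎

We now prepare the case $\gamma>0$. Put $M_0=\mu\gamma$ and $\Sigma(m)=m/k(\gamma-m/\mu)$. By (5), $\mathcal T=\gamma$ if and only if $(M,\sigma)$ belongs to the closed set

$$\mathcal C=\{(M_0,\sigma):\sigma\ge\Sigma(M_0)\}\cup\{(m,\Sigma(m)):m>M_0\}.$$

The function $\Sigma$ is analytic on $\mathbb R$ and vanishes only at $0$, so it is not constant. Hence, for fixed $\sigma$, only finitely many $m$ in a bounded set satisfy $(m,\sigma)\in\mathcal C$. Condition **(H.3)** says that $\Sigma$ is quasi-convex on $[M_0,\infty)$.

A *profile* is a non-decreasing, left-continuous function $W$ on $\mathbb R$ such that $\sup_s(W(s+1)-W(s))<\infty$ and $(M_W,\sigma_W)\in\mathcal C$ at every continuity point of $W$. Since $\mathcal C$ is closed, both one-sided limits of $(M_W,\sigma_W)$ lie in $\mathcal C$ at every point.

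**Lemma 6.** *Assume **(H.1)**, let $\gamma>0$, and let $W$ be a profile. If $W$ is continuous, or if **(H.3)** holds, then $W$ is affine with slope $\gamma$.*

**Proof** – *Step 1: the conclusion holds for every profile with $D_W=0$ almost everywhere.* For almost every $s$ we then have $\Delta_s(t)=tM(s)/\mu$ for $\nu$-almost every $t$. By (9) and (12), $\sigma$ is constant. Hence $M$ takes finitely many values. As $M$ has one-sided limits and only jumps downwards, it is non-increasing, and it is constant on a half-line at each end of $\mathbb R$.

On either half-line, $W'=(W+M)'=\int\Delta_sd\nu=M/\mu$. So $W$ is affine there, and $k_W=k(0)$ for windows contained in the half-line. Since $(M,\sigma)\in\mathcal C$, this forces $M=M_0$ at both ends. Therefore $M\equiv M_0$ and $W'\equiv\gamma$.

*Step 2: a monotone quantity.* Consider the bounded function

$$\mathcal L(s)=\frac{\sigma^2(s)}{M(s)}+\int_{M_0}^{M(s)}\frac{\Sigma^2(m)}{m^2}dm-\frac2\mu\Gamma_{W,\ell_0}(s).$$

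The device of adding a primitive of the nonlinearity is familiar from Popov's stability criterion [11, Section 7.1].

The function $M$ has locally bounded variation. Let $dM^c$ be the non-atomic part of $dM$. The chain rule for such functions [1, Theorem 3.96] and (11) show that the non-atomic part of $d\mathcal L$ is

$$D_W(s)\,ds+\frac{\Sigma^2(M)-\sigma^2}{M^2}\,dM^c.$$

The second term is zero. Indeed, $\sigma=\Sigma(M)$ on $\{M>M_0\}$, and $dM^c$ vanishes on the level set $\{M=M_0\}$ [1, Proposition 3.92].

If $W$ is continuous, $\mathcal L$ has no jumps. Otherwise, at a jump of $W$, the function $M$ falls from some $M^-$ to some $M^+\ge M_0$, and $\mathcal L$ jumps by

$$\int_{M^+}^{M^-}\frac{\sigma^2-\Sigma^2(m)}{m^2}dm.$$

Here $\Sigma(M^-)=\sigma$ and $\Sigma(M^+)\le\sigma$, so the integrand is non-negative under **(H.3)**. In both cases,

$$\mathcal L(s_2)-\mathcal L(s_1)\ge\int_{s_1}^{s_2}D_W(s)ds,\qquad s_1<s_2. \tag{13}$$

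In particular, $D_W$ is integrable on $\mathbb R$.

*Step 3: the limits at infinity.* Let $|s_j|\to\infty$. By Helly's theorem, a subsequence of $W(s_j+\cdot)-W(s_j)$ converges outside a countable set, and boundedly on compact sets. The limit $\tilde W$ is a profile, by dominated convergence. Fatou's lemma for the measure $ds\,\nu(dt)$ gives $D_{\tilde W}=0$ almost everywhere.

By Step 1, $\tilde W$ is affine with slope $\gamma$, and so the convergence is locally uniform. Hence $\mathcal L$ has the same limit at $-\infty$ and $+\infty$, namely its value for $s\mapsto\gamma s$. By (13), $D_W=0$ almost everywhere, and Step 1 applies to $W$. ∎

### 6.2 Proofs of main results

From now on $V$ is given by (4). In Theorem 1, only the converse implications need proof, since the direct ones follow from (2).

**Proof of Theorem 1(i) and of Theorem 2** – Let $r(s)=\sup_{y\ge s}|k_V(y)-k(\gamma)|$. For large $y$, (5) gives $k_V=k(\mathcal T-M/\mu)$. Also $M(y)\le V(\infty)-V(s)$ for $y\ge s$. By Lemma 3(i), with $\alpha=e^{-s}$,

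$$r(s)+b(s)\le C\Big(\sup_{\alpha'\le\alpha}|\mathcal T(S^\leftarrow|\alpha')-\gamma|+z^*-S^\leftarrow(\alpha)\Big). \tag{14}$$

Apply (10) with $W=\ell_\gamma$, for which $\sigma_W(s)$ is proportional to $e^{\gamma s}$. Since $\nu$ is a positive measure,

$$(e^{\gamma s}\sigma d^2)'\ge-p_0e^{\gamma s}\sigma\,(k_V-k(\gamma))^2.$$

The function $e^{\gamma s}\sigma d^2$ tends to zero, as $d\le2$. Integrating over $[s,\infty)$ and using Lemma 3(i),

$$d^2(s)\le p_0\,r^2(s)\int_s^\infty e^{\gamma(y-s)}\frac{\sigma(y)}{\sigma(s)}dy\le Cr^2(s).$$

Lemma 5 now gives $\Delta_s(t)/b(s)=\ell_\gamma(t)+\mathcal O(r(s))$, uniformly for $0\le t\le\ln(1/\kappa)$. Take $a(1/\alpha)=b(s)S^\leftarrow(\alpha)$ and $u=e^{-t}$. Then

$$\frac{S^\leftarrow(u\alpha)-S^\leftarrow(\alpha)}{a(1/\alpha)}=\frac{e^{\Delta_s(t)}-1}{b(s)}=\frac{\Delta_s(t)}{b(s)}+\mathcal O(b(s)). \tag{15}$$

Together with (14), this proves Theorem 2, and hence (1). ∎

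**Proof of Theorem 1(ii)** – Let $s_j\to\infty$ and $V_j=V(s_j+\cdot)-V(s_j)$. By Lemma 3(ii) and Helly's theorem, a subsequence converges to a non-decreasing function $W$ at its continuity points. The unit increments of $W$ are bounded.

Any finite limit point of $(M_V(s),\sigma_V(s))$, as $s\to\infty$, lies in $\mathcal C$. Indeed, by (3) and (5), its first coordinate is at least $M_0$, and $k_V$ stays bounded. Its second coordinate is therefore positive, and we may pass to the limit in (5). Thus $W$ is a profile.

Under **(H.2)**, the function $W$ is continuous. To see this, suppose that it jumps at $y$, and let $v\in(W(y-),W(y+))$. Since the jumps of $V$ tend to zero, there are points $y_j\to y$ with $V_j(y_j)\to v$. By dominated convergence,

$$(M_{V_j}(y_j),\sigma_{V_j}(y_j))\to(\mathbb EW(y+\xi)-v,\ \sigma_W(y)).$$

This limit lies in $\mathcal C$ for an interval of values of $v$, which contradicts the finiteness property of $\mathcal C$.

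Lemma 6 therefore applies under either condition. Every subsequential limit is affine with slope $\gamma$, so $\Delta_s(t)\to\gamma t$ for all $t$. This means that $S^\leftarrow(u\alpha)/S^\leftarrow(\alpha)\to u^{-\gamma}$, which gives (1). ∎

**Proof of Theorem 1(iii)** – Here $\gamma=0$, $M\to0$ and $r(s)=\sup_{y\ge s}|k_V(y)-k(0)|\to0$. Fix $K\ge1$. For large $s$ we have $k_V\ge k(1/K)$ on $[s,\infty)$. By (8), $\sigma(y)\le C_0\sigma(s)$ on $[s,s+K]$, with $C_0$ independent of $K$.

On this interval, (10) with $W=\ell_0$ gives

$$\sigma(y)d^2(y)\ge\sigma(s)\{d^2(s)-p_0C_0Kr^2(s)\}.$$

On the other hand, (6) and (7) with $x=0$ give

$$\frac{k(0)}2\int_s^{s+K}\sigma(y)d^2(y)dy\le J_0(s)+C_0Kr(s)\sigma(s)\le\sigma(s)\{C+C_0Kr(s)\}.$$

Hence $\limsup d^2(s)\le C/K$ for every $K$, so $d(s)\to0$. Since $b(s)\to0$, Lemma 5 and (15) yield (1). ∎

**Proof of Proposition 1** – For the constant weight, $p(t)=p_0e^{-t}$, and $\nu$ is the sum of $p(t)dt$ and an atom of mass $\eta p_0$ at $\tau$. Put $\rho(h)=\ell_{-h}(\tau)/\mathbb E\ell_{-h}(\xi)-1>0$, so that $q_{-h}(\tau)=k(-h)\rho(h)$. Formula (9) with $V=W=\ell_{-h}$ reads

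$$-2h=1+\eta p_0k^2(-h)\rho^2(h)-p_0k^2(-h).$$

The function in **(H.3)** is therefore

$$\frac{(\gamma+h)^2}{k^2(-h)}=p_0\,\frac{(\gamma+h)^2}{1+2h}\,\{1-\eta\rho^2(h)\}.$$

The ratio $\ell_{-h}(t)/\ell_{-h}(\tau)$ increases with $h$, so $\rho$ decreases. The factor $(\gamma+h)^2/(1+2h)$ increases for $h\ge\max(\gamma-1,0)$. For $\gamma\le1$ the product is thus increasing on $[0,\infty)$. ∎

**Proof of Theorem 3** – We use the standard fact that a bounded non-negative function whose Cesàro means tend to zero converges to zero along a set of density one.

Let $\gamma<0$. The first two claims are in Lemma 3(i). Suppose that $\Lambda\to\gamma$, and take $x\in(\gamma,\gamma/2]$. Eventually $k_V\ge k(x)$ and $0<J_x\le C\sigma$, so (7) gives

$$(\ln J_x)'\le x-c\|Q_s-q_x\|^2,$$

with $c$ independent of $x$. Summing (6) over consecutive intervals, we get $V(\infty)-V(s+\tau/3)\le CJ_x(s)$. Hence $\liminf s^{-1}\ln J_x(s)\ge\gamma$ and, for $s_0$ large,

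$$\limsup_{s\to\infty}\frac1s\int_{s_0}^s\|Q_y-q_x\|^2dy\le\frac{x-\gamma}c.$$

Letting $x\downarrow\gamma$ shows that $d(s)\to0$ along a set of density one. Along this set, $\|\Delta_s/b(s)-\ell_\gamma\|\to0$. By monotonicity the convergence is pointwise on $[0,\tau)$, and (15) concludes.

Let $\gamma>0$. By Lemma 3(ii), $M$ is bounded and $\int_{s_0}^sM(y)dy=\mu V(s)+\mathcal O(1)$. By (5), $\liminf M\ge\mu\gamma$. Hence $\liminf V(s)/s\ge\gamma$, and $z^*=\infty$.

If $V(s)/s\to\gamma$, the Cesàro means of $|M-\mu\gamma|$ tend to zero. Therefore $\int_{s_0}^\infty e^{-|y-s|}|M(y)-\mu\gamma|dy\to0$ along a set of density one. Every limit point $W$ of $V(s+\cdot)-V(s)$ along this set satisfies $W(y)=\mathbb EW(y+\xi)-\mu\gamma$ almost everywhere. It is thus continuous, and the equation holds everywhere.

For each $t$, the function $f=W(\cdot+t)-W$ is bounded and continuous, and $f(y)=\mathbb Ef(y+\xi)$. As $\xi$ has a density, $f$ is constant by the Choquet-Deny theorem [5]. So $W$ is affine, necessarily with slope $\gamma$. ∎

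**Proof of Corollary 1** – With $\varepsilon_n=\sup_z|\hat S_n(z)-S(z)|$, we have for $\varepsilon_n<v<1-\varepsilon_n$

$$S^\leftarrow(v+\varepsilon_n)\le\hat S_n^\leftarrow(v)\le S^\leftarrow(v-\varepsilon_n). \tag{16}$$

Suppose that $S\in\mathcal{ERV}(\gamma)$. Since $\varepsilon_n=o_{\mathbb P}(\alpha_n)$, the second limit in (2) remains true with $\hat S_n^\leftarrow$ inside the logarithm, in probability and uniformly on $[\eta,1]$. Consistency follows.

Conversely, assume consistency and suppose that (3) fails. As $S(\cdot)$ is continuous, $\sigma>0$ everywhere, and $\mathcal T(S^\leftarrow|\alpha)$ is right-continuous in $\alpha$. So there are continuity points $v_j\downarrow0$ of $S^\leftarrow$ at which $\mathcal T(S^\leftarrow|v_j)$ stays away from $\gamma$.

For fixed $j$, (16) and dominated convergence give $\mathcal T(\hat S_n^\leftarrow|v_j)\to\mathcal T(S^\leftarrow|v_j)$ in probability. Choose increasing integers $n_j$ such that, for $n\ge n_j$, we have $\beta_n\le v_j$ and these two quantities are within $1/j$ of each other with probability at least $1-1/j$. Taking $\alpha_n=v_j$ for $n_j\le n<n_{j+1}$ contradicts consistency. Hence (3) holds, and Theorem 1 applies. ∎

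**Proof of Theorem 4(i)** – Let $B=\bigcup_{j\ge1}[2^j,2^j+1]$ and

$$\theta(y)=\mathbb I_B(y)-(1+y)^{-1/2},\qquad V(s)=\int_0^s\exp\Big(\int_0^y\theta(r)dr\Big)dy.$$

Then $V'\to0$, so $M\to0$. On $[s,\infty)$ we have $\theta\ge x_s:=-(1+s)^{-1/2}$. Therefore $\Delta_s/\ell_{x_s}$ is non-decreasing, and Lemma 1 gives $k_V(s)\le k(x_s)$. The last term of (5) thus lies in $[x_s,0]$, and $\mathcal T\to0$.

However, $\Delta_s(1)/\Delta_s(1/2)$ tends to $1+e^{1/2}$ along $s=2^j$ and to $2$ along $s=3\cdot2^j$. This is incompatible with (2) for any index. ∎

**Proof of Theorem 4(ii)** – Replacing $V(s)$ by $V(\lambda s)$ and $\xi$ by $\xi/\lambda$, with $\lambda>0$, multiplies the limit of (5) by $\lambda$. It is therefore enough to construct one example with a negative limit and one with a positive limit.

*A negative limit.* Take $\tau=\ln3$, a large $\omega$, $\varepsilon=\omega^{-2}$, and

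$$V(s)=-e^{-s}(1+\varepsilon\cos\omega s).$$

This function is increasing. The ratio $\Delta_s(\pi/\omega)/\Delta_s(2\pi/\omega)$ is periodic and not constant, so (2) fails for every index.

Put $R=e^{-\xi}$ and $Z=Re^{i\omega\xi}$. Suppose that

$$\mathbb ER=\tfrac23,\quad\mathbb EZ=0,\quad\mathbb E(RZ)=\tfrac13\beta,\quad\mathbb EZ^2=\beta,\quad\text{where }\beta=\frac{\operatorname{Var}R+\varepsilon^2\mathbb ER^2/2}{1/9+\varepsilon^2/2}. \tag{17}$$

Then $M(s)=e^{-s}(1/3+\varepsilon\cos\omega s)$ and

$$\sigma^2(s)=e^{-2s}\Big(\operatorname{Var}R+\frac{\varepsilon^2}2\mathbb ER^2+\frac{2\varepsilon\beta}3\cos\omega s+\frac{\varepsilon^2\beta}2\cos2\omega s\Big)=\beta M^2(s).$$

We now construct a density satisfying (17). Let $p_*$ be the density of $\xi$ under which $R$ is normal with mean $2/3$ and variance $\delta^2$, conditioned on $[1/3,1]$. Write $\mathbb E_*$ for the corresponding expectation, and put $\beta_*=9\operatorname{Var}_*R=\mathcal O(\delta^2)$. Let

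$$f(t)=A\,e^t\tanh\{(e^{-t}-2/3)/\delta\}.$$

By symmetry, $\mathbb E_*[Rf(\xi)]=0$. Choose $A$ such that $\mathbb E_*[R^2f(\xi)]=2\beta_*/3$. This expectation is of exact order $A\delta$, so $A=\mathcal O(\delta)$. Put $A'=2\beta_*/\mathbb E_*R^2$, and fix $\delta$ so small that $|f|+A'\le1/2$. Then

$$\tilde p_\omega(t)=p_*(t)\{1+f(t)\cos\omega t+A'\cos2\omega t\}\ge p_*(t)/2.$$

Conditions (17), together with total mass one and $\mathbb ER^2=\mathbb E_*R^2$, prescribe the integrals of nine real functions. These are $1$, $e^{-t}$, $e^{-2t}$, and the real and imaginary parts of $e^{-t+i\omega t}$, $e^{-2t+i\omega t}$ and $e^{-2t+2i\omega t}$. As $\omega\to\infty$, we have $\beta\to\beta_*$. By the Riemann-Lebesgue lemma, $\tilde p_\omega$ meets the nine conditions up to errors tending to zero. By the same lemma, the Gram matrix of the nine functions in $L^2[0,\tau]$ converges to an invertible block diagonal matrix.

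Adding to $\tilde p_\omega$ a linear combination of these functions, with coefficients tending to zero, therefore gives a smooth positive density $p_\omega$ that satisfies (17) exactly.

For this density, $M\to0$ and $k_V\equiv\beta^{-1/2}$. As $\omega\to\infty$, $p_\omega\to p_*$ weakly, and $\beta_*^{-1/2}$ is the value of $k(-1)$ for $p_*$. By Lemma 1, $k_V$ exceeds the value of $k(0)$ for $p_\omega$ once $\omega$ is large. Thus (5) has a negative limit.

*A positive limit.* Let $\langle f\rangle$ denote the mean of a $2\pi$-periodic function $f$. Take $\tau=70$. Let $\zeta$ be the sum of two independent uniform variables on $[0,2\pi]$. Let $p_\pm$ be the densities of $\zeta+Y_\pm$, where $Y_\pm$ are independent of $\zeta$ and take values in $[0,\tau-4\pi]$. Denote their means by $\mu_\pm$.

The characteristic function of $\zeta$ has double zeros at the non-zero integers. Hence $\int f(t)p_\pm(t)dt=\langle f\rangle$ and $\int tf(t)p_\pm(t)dt=\mu_\pm\langle f\rangle$ for continuous periodic $f$. So

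$$p(t)=\tfrac12(1+\cos t)p_+(t)+\tfrac12(1-\cos t)p_-(t)$$

is a continuous density, and

$$\mathbb Ef(\xi)=\langle f\rangle,\qquad\operatorname{Cov}(\xi,f(\xi))=\delta\langle f\cos\rangle,\qquad\text{where now }\delta=(\mu_+-\mu_-)/2. \tag{18}$$

Write $v=\operatorname{Var}\xi$. For $Y_+=\tau-4\pi$ and $Y_-=Y_+-2$, we have $\delta=1$, $\mu>62$ and $v\le(2\pi+1)^2<54$. Mixing the laws of $Y_\pm$ with a small uniform component makes $p$ positive on $(0,\tau)$ and preserves

$$\mu\delta>v. \tag{19}$$

Let $g$ be even, Lipschitz and $2\pi$-periodic, and put $V(s)=\langle g\rangle s-\mu g(s)$. By (18),

$$M(s)=\mu g(s),\qquad\sigma^2(s)=v\langle g\rangle^2+\mu^2(\langle g^2\rangle-\langle g\rangle^2)-2\mu\delta\langle g\rangle\langle g\cos\rangle\cos s. \tag{20}$$

Put $\gamma_0=-k(0)/k'(0)>0$. For $\lambda>0$, let $\gamma=\gamma_0(1+1/\lambda)$ and

$$\chi(h)=\gamma^2v-\mu^2(\gamma+h)^2/k^2(-h).$$

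Since $k^2(0)=\mu^2/v$, we have $\chi(0)=0$ and $\chi'(0)=2\gamma v/\lambda>0$. For $\theta\in(0,1)$ and small $\varepsilon>0$, use the local inverse of $\chi$ to define

$$g(s)=\gamma+\chi^{-1}\big(\varepsilon(\cos s-\theta)_+\big)=\gamma+\frac{\varepsilon\lambda}{2\gamma v}(\cos s-\theta)_++\mathcal O(\varepsilon^2).$$

Suppose that $\lambda$ and $\theta$ can be chosen so that

$$\sigma^2(s)=\gamma^2v-\varepsilon(\cos s-\theta). \tag{21}$$

Where $\cos s>\theta$, we then have $k_V(s)=k(\gamma-g(s))$ with $g(s)>\gamma$. Elsewhere, $g(s)=\gamma$ and $k_V(s)\le k(0)$. In both cases (5) gives $\mathcal T=\gamma$.

By (20), equation (21) is equivalent to $F_1=F_2=0$, where

$$F_1=\frac{v(\langle g\rangle^2-\gamma^2)+\mu^2(\langle g^2\rangle-\langle g\rangle^2)}{\varepsilon}-\theta,\qquad F_2=\frac{2\mu\delta\langle g\rangle\langle g\cos\rangle}\varepsilon-1.$$

Let $c_0(\theta)=\langle(\cos-\theta)_+\rangle$ and $c_1(\theta)=\langle(\cos-\theta)_+\cos\rangle$, and write $\lambda=x\theta/c_0(\theta)$. As $\varepsilon\to0$, locally uniformly in $(x,\theta)\in(0,\infty)\times(0,1)$,

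$$F_1\to\theta(x-1),\qquad F_2\to x\theta\,\frac{c_1(\theta)}{c_0(\theta)}\,\frac{\mu\delta}v-1.$$

We have $\theta\le c_1/c_0\le1$. By (19), there is a rectangle $[1-\iota,1+\iota]\times[\theta_1,\theta_2]$ with two properties. The first limit has opposite strict signs on the sides $x=1\pm\iota$. The second has opposite strict signs on the sides $\theta=\theta_1$ and $\theta=\theta_2$. For small $\varepsilon$ the same is true of the continuous functions $F_1$ and $F_2$, and the Poincaré-Miranda theorem gives a common zero.

The Lipschitz constant of $g$ is $\mathcal O(\varepsilon)$, so $V$ is increasing and defines a survival function through (4). Finally, $\mathcal T^{(1)}=g(s)$ has no limit, so this survival function belongs to no domain of attraction. ∎
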